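# Implicit Bias of Polyak and Line-Search Step Sizes without the Step-Size Cap

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan et al. (2025) proved that gradient descent with Armijo line-search or Polyak step sizes maximizes the margin of separable data under the logistic and cross-entropy losses. They cap the step size at the reciprocal of the loss. For $n$ examples with margin $\gamma$, their proof bounds the margin gap after $T$ steps by $O(\ln^2 n/(\gamma^4T))$. We improve this to $O(\ln n/(\gamma T))$ after a burn-in of $O(\ln^2 n/\gamma^2)$ steps, and show that both orders are tight for that cap.

We then allow arbitrarily large caps, including none. The last iterate still has rate $O(1/T)$, and larger caps can be provably faster. One choice shortens the burn-in to $O(\ln n/\gamma^2)$. Another improves the rate by a factor of up to $1/\gamma$, depending on the covariance of the support vectors. Neither choice needs to know the margin. Finally, the uncapped Polyak rule maximizes the margin of every separable dataset exactly when it takes at most twice the classical Polyak step.

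## 1. Introduction

Consider gradient descent (GD),

$$\theta_{t+1}=\theta_t-\eta_t\nabla f(\theta_t),\tag{1}$$

on the logistic or cross-entropy loss of a linear classifier. On separable data the iterates diverge, and their direction is what matters. With a constant step size, the margin approaches its maximum $\gamma$ only logarithmically fast [9]. Armijo line-search (`GD-LS`) [1] and the Polyak step size (`GD-Polyak`) [7] take longer steps as the loss flattens. Fan et al. [3] proved that both have margin rate $\tilde O(1/T)$ when capped at $\eta^t_{\max}=1/f(\theta_t)$. Three issues remain.

1. Their Theorem 5 has rate $\ln^2n/T$, and the constant in its proof scales as $\gamma^{-4}$. For the logistic loss, Ji and Telgarsky [5] reach $\ln n/(\gamma T)$, but with a schedule that depends on $\gamma$.

2. The cap $1/f$ is itself a safe step size on every normalized dataset. It therefore prevents both rules from exploiting low curvature, which is the reason to use them.

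3. The experiments in [3] suggest that `GD-LS` tolerates much larger caps. Their proof does not cover this, because it cancels two regret terms using $\eta_tf(\theta_t)\le1$.

This leads to our question:

*How fast do line-search and Polyak step sizes maximize the margin when the cap is **raised or removed**?*

Our contributions are:

1. We prove last-iterate $O(1/T)$ rates for all caps $\eta^t_{\max}\in[1/f(\theta_t),\infty]$ (Theorem 4).

2. We show that trial steps of unit length make both rules adapt to the covariance of the support vectors (Theorem 6).

3. We prove lower bounds (Theorem 7). They show that our result for the cap $1/f$ is tight, and that larger caps beat both that cap and the schedule of [5].

The table states the binary case, up to constants. Here $q$ is the average probability assigned to wrong labels, $r$ is at most the rank of the data, and $\lambda\in[\gamma^2,1]$ is defined in Section 3. The uncapped rows take the parameter $c$ of Section 2 to be at least $1/2$.

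| Step size | Margin gap of $\theta_T$ | Burn-in |
|---|---|---|
| Either rule, cap $1/f$ [3] | $\ln^2n/(\gamma^4T)$ | $\ln^2n/\gamma^4$ |
| Schedule depending on $\gamma$ [5] | $\ln n/(\gamma T)$ | $\ln^2n/\gamma^2$ |
| **This paper** | | |
| Either rule, cap $1/f$ | $\ln n/(\gamma T)$, tight | $\ln^2n/\gamma^2$, tight |
| Either rule, cap $1/q$ | $\ln n/(\gamma T)$, tight | $\ln n/\gamma^2$ |
| `GD-LS`, no cap | $(\ln n+\min\{r,\ln T\})/(\gamma T)$ | $\ln n/\gamma^2$ |
| `GD-Polyak`, no cap | $(\ln n+\min\{r,\ln T\}+1/\gamma)/(\gamma T)$ | $(\ln n+1/\gamma)/\gamma^2$ |
| Either rule, cap $1/\lVert\nabla f\rVert$ | $(\lambda+\gamma)(\ln n+\min\{r,\ln T\})/(\gamma T)$ | data-dependent |

## 2. Preliminaries

**Related Works** Nacson et al. [6] obtained the margin rate $\tilde O(1/\sqrt T)$ for normalized GD. Ji and Telgarsky [5] improved it to $O(1/T)$. The closest work is [3], which combines the game framework of Wang et al. [11] with the loss bounds of Vaswani and Babanezhad [10]. Large step sizes have been studied for constant schedules [13, 14, 15] and for loss minimization with adaptive schedules [18]. Margin rates beyond $1/T$ are known for other algorithms, which use momentum [4] or rescale the iterates [12].

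Several of our tools are borrowed. We project orthogonally to the max-margin direction as in [5, 15]. The gradient proxy $q$ appears in [14, 17], and an entropy inequality for large steps appears in [13]. Using earlier iterates as comparators is standard for the subgradient method [8, 16]. For that method with a constant step size, Beretta et al. [2] showed that the last-iterate error in dimension $d$ is governed by $\min\{d,\ln T\}$. Lemma 3(b) is an analogue of their upper bound for our variable steps.

**Setup** We treat both losses together. Let $z_1,\dots,z_N$ satisfy $\|z_j\|\le1$, and partition $[N]$ into groups $J_1,\dots,J_n$. Define

$$\ell_i(\theta)=\ln\Big(1+\sum_{j\in J_i}e^{-\langle z_j,\theta\rangle}\Big),\qquad f=\frac1n\sum_{i=1}^n\ell_i,\qquad q=\frac1n\sum_{i=1}^n\big(1-e^{-\ell_i}\big).$$

The logistic loss has $N=n$ and $z_i=y_ix_i$. Cross-entropy with $k$ classes has $N=n(k-1)$, and group $i$ consists of the vectors $\operatorname{vec}((e_{y_i}-e_y)x_i^\top)$ for $y\ne y_i$. If $\|x_i\|\le1$, we divide these vectors by $\sqrt2$. This rescaling preserves both rules and doubles their caps, so the multiclass cap of [3] becomes $2/f$.

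We assume $\gamma:=\max_{\|\theta\|=1}\min_j\langle z_j,\theta\rangle>0$, and denote the maximizer by $u$. The margin gap is

$$\Delta_T:=\gamma-\min_j\frac{\langle z_j,\theta_T\rangle}{\|\theta_T\|}.$$

Let $r$ be the dimension of the span of $u$ and the iterates. For $\theta_0=0$, it is at most the rank of the $z_j$. A subscript $t$ on a function denotes its value at $\theta_t$.

**Adaptive Step Sizes** The caps $\eta^t_{\max}\in(0,\infty]$ may depend on the trajectory in any way. For $c\in(0,1)$, let $\bar\eta_t$ be the largest $\eta$ satisfying the Armijo condition

$$f(\theta_t-\eta\nabla f_t)\le f_t-c\eta\|\nabla f_t\|^2 .$$

The two rules are

$$\texttt{GD-LS}:\ \ \beta\le\frac{\eta_t}{\min\{\bar\eta_t,\eta^t_{\max}\}}\le1,\qquad\quad \texttt{GD-Polyak}:\ \ \eta_t=\min\Big\{\frac{f_t}{c\|\nabla f_t\|^2},\eta^t_{\max}\Big\}.$$

Here $\beta\in(0,1]$ accounts for backtracking, and `GD-Polyak` allows any $c>0$. Set $a=\beta(1-c)$ for `GD-LS` and $a=\min\{1,1/c\}$ for `GD-Polyak`. Lemma 10 shows that

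$$a\min\{\eta^t_{\max},1/q_t\}\le\eta_t\le\frac{f_t}{c\|\nabla f_t\|^2}.\tag{2}$$

The caps in the table are ordered as $1/f\le1/q\le1/\|\nabla f\|$. We call the caps *small* if $\eta^t_{\max}\le\max\{2/f_t,1/q_t\}$ for all $t$. Throughout, $C$ denotes a constant that depends only on $c$ and $\beta$ and may change between occurrences.

**Potential for Margin Analysis** Write $\theta_t=s_tu+v_t$ with $v_t\perp u$. Define

$$E(\theta)=\sum_je^{-\langle z_j,\theta\rangle},\qquad G(\theta)=\gamma\langle u,\theta\rangle+\ln E(\theta),\qquad b_t=\eta_tq_t,\qquad B_T=\sum_{t<T}b_t.$$

Then $s_{t+1}-s_t\ge\gamma b_t$ and $\min_j\langle z_j,\theta_t\rangle\ge\gamma s_t-G_t$. We will bound $G_T$ and $\|v_T\|$ from above, and $B_T$ from below.

## 3. Margin Convergence Results

**General Step Sizes** Our starting point is an inequality that holds at every loss level. This lets us avoid the error that [3] incurs by approximating the logistic gradient with the exponential one. The three lemmas below are proved in App. B.

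**Lemma 1** *Let $\bar\theta=\bar su+\bar v$ with $\bar v\perp u$ and $\bar s\le s_t$. For every $\eta_t>0$,*

$$\|v_{t+1}-\bar v\|^2\le\|v_t-\bar v\|^2+2b_t\big[1+G(\bar\theta)-\gamma s_t-\ln(nq_t)\big]-\eta_t\big(2f_t-\eta_t\|\nabla f_t\|^2\big).$$

For $\kappa\ge2$, call positive step sizes *$\kappa$-admissible* if

$$\eta_t\|\nabla f_t\|^2\le\begin{cases}2f_t&\text{when } nf_t>1,\\ \kappa f_t&\text{when } nf_t\le1.\end{cases}$$

Put $\Lambda=\kappa+\ln N$. Admissible steps need not decrease the loss, but they keep the potential small on average.

**Lemma 2** *If the steps are $\kappa$-admissible and $s_0\ge0$, then*

$$\|v_T\|^2+2\sum_{t<T}b_t\min\{G_t,\gamma s_t\}\le\|v_0\|^2+2\Lambda B_T.\tag{3}$$

*If also $T\ge1$ and $B_T\ge\|v_0\|^2$, then $\Delta_T\le(G_T+2\Lambda)/(\gamma B_T)$.*

The main difficulty is the last iterate. We show that each lasting increase of $G_t$ by a constant halves the remaining weight $B_T-B_t$. Each such increase also adds a vector to a pairwise obtuse family. Both facts limit the number of increases.

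**Lemma 3** *Let the steps be $\kappa$-admissible and let $s_0\ge0$. With $M$ as specified in each case, put $K=3\Lambda+4\kappa M$ and assume $B_T\ge24\max\{\|v_0\|^2,K/\gamma^2\}$.*

*(a) Let $M=0$. Then $\min_{1\le t\le T}\Delta_t\le120\Lambda/(\gamma B_T)$. If $\eta_t\le\max\{2/f_t,1/q_t\}$ for all $t$, then also $G_T\le K+1$.*

*(b) Let $M=\min\{r,\log_2(1+\gamma^2B_T)\}$. Then $G_T\le K+3\kappa/\gamma$. If all steps satisfy the Armijo condition, then $G_T\le K+1+2\kappa/c$.*

*(c) Let $M=\min\{r,\log_2(2B_T/a)\}$. If $b_t\ge a$ and $\|\theta_{t+1}-\theta_t\|\le1$ for all $t$, then $G_T\le K+1$.*

**Arbitrary Caps** Combining these lemmas with (2) gives our main result. For $x\ge0$, let

$$\Phi(x)=\ln(eN)+\begin{cases}0&\text{for either rule with small caps},\\ \min\{r,\ln(1+\gamma^2x)\}&\text{for }\texttt{GD-LS}\text{ with other caps},\\ \min\{r,\ln(1+\gamma^2x)\}+1/\gamma&\text{for }\texttt{GD-Polyak}\text{ with other caps}.\end{cases}$$

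**Theorem 4** *Run `GD-LS` or `GD-Polyak` from $\theta_0=0$ with caps $\eta^t_{\max}\in[1/f_t,\infty]$. In each case below, $f_t\to0$, and for all $T\ge T_0$,*

$$\Delta_T\le\frac{C\,\Phi(T)}{\gamma T},\qquad\min_{1\le t\le T}\Delta_t\le\frac{C\ln(eN)}{\gamma T}.$$

*(i) If $c\ge1/2$ or the caps are small, we can take $T_0=C\,\Phi(0)\ln(eN)/\gamma^2$.*

*(ii) If, in addition, $\eta^t_{\max}\ge1/q_t$ for all $t$, we can take $T_0=C\,\Phi(0)/\gamma^2$.*

*(iii) For `GD-LS` with $c<1/2$, we can take $T_0=CN^2/\gamma^2$.*

**Remark 5** *The setting of [3, Theorem 5] is case (i) with small caps. There we improve the rate by a factor $\ln n/\gamma^3$ and the burn-in by a factor $1/\gamma^2$. We also cover every $c$, whereas the proof in [3] needs $c>1/2$ for `GD-LS` and $c>1$ for `GD-Polyak`. Since $\Phi$ is bounded, the rate is $O(1/T)$ on every dataset in all three cases.*

**Unit-Length Trial Steps** Large caps can also improve the rate itself. Among probability vectors $p$ with $\sum_jp_jz_j=\gamma u$, let $p^*$ have the largest entropy. It is a normalized dual solution of the hard-margin problem. Define

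$$\lambda=\Big\|\sum_jp_j^*z_jz_j^\top\Big\|\in[\gamma^2,1],\qquad p_j(\theta)=\frac{e^{-\langle z_j,\theta\rangle}}{E(\theta)},$$

and let $D$ be the smallest norm of a point $\theta$ with $\mathrm{KL}(p^*\Vert p(\theta))\le\gamma$. App. C shows that $D$ is finite and proves the following.

**Theorem 6** *Run either rule from $\theta_0=0$, with any $c$ and with $\eta^t_{\max}=1/\|\nabla f_t\|$. For all $T\ge C\big(D+\ln(eN/\gamma)/\gamma\big)^2$,*

$$\Delta_T\le C(\lambda+\gamma)\,\frac{\ln(eN)+\min\{r,\ln T\}}{\gamma T},\qquad\min_{1\le t\le T}\Delta_t\le C(\lambda+\gamma)\,\frac{\ln(eN)}{\gamma T}.$$

When $\lambda\le\gamma$, the margin disappears from the rate. For example, take the logistic loss on $d$ orthonormal vectors, each repeated any number of times. Then $\lambda=\gamma^2=1/d$. The vector of log-multiplicities has $p(\theta)=p^*$, so $D\le\ln n/\gamma$. Theorem 6 gives $\Delta_T=O(\ln(nT)/T)$ after $O(\ln^2(en)/\gamma^2)$ steps.

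**Lower Bounds** For $\gamma,\sigma\in(0,1/2]$, let $\mathcal D(m_+,m_-)$ consist of $m_+$ copies of $z=(\gamma,\sigma)$ and $m_-$ copies of $z=(\gamma,-\sigma)$. Its margin is $\gamma$. The next theorem is proved in App. D.

**Theorem 7** *Consider GD with positive step sizes on the logistic loss, from $\theta_0=0$. In (b)–(d), let $\sigma=1/2$.*

*(a) On $\mathcal D(m,1)$ with $m\ge2$, suppose that $f_t\to0$ and that $b_t\le\bar b\le1/\sigma^2$ for all large $t$. Then $\liminf_TT\Delta_T\ge\ln m/(2\gamma\bar b)$.*

*(b) On $\mathcal D(m,1)$ with $m\ge33$ and $\gamma\le1/5$, let $\omega=\ln(m/3-1)-1$. If $1\le T\le\omega^2/(1280\gamma^2)$ and $\eta_t\le2/f_t$ for $t<T$, then $\theta_T$ misclassifies an example.*

*(c) Let $c>1$. For every large $n=2m+1$ and every $T\ge n$, there is $\gamma=\Theta(n^{-1/2})$ such that uncapped `GD-Polyak` on $\mathcal D(m+1,m)$ has $\Delta_T\ge1/(C\gamma^2T)$.*

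*(d) Let $c<1/2$. For some $m$ and $\gamma$, uncapped `GD-Polyak` on $\mathcal D(m+1,m)$ never separates the data, and $f_t\to\infty$.*

**Remark 8** *These bounds have four consequences.*

- *Part (a) with $\bar b=2$ covers small caps and the schedule of [5]. Part (b) covers the cap $1/f$ and that schedule. So the rate and burn-in of Theorem 4(i) are tight for the cap $1/f$, and Theorem 4(ii) gains a factor $\ln n$ in burn-in over the algorithms of [3, 5] themselves.*
- *By (2), every run in Theorem 4 eventually has $b_t\le2/(c\gamma^2)$. Part (a) with $\sigma^2\le c\gamma^2/2$ shows that, for fixed $\gamma$, no cap improves the worst-case order $\ln n/T$.*
- *Part (c) shows that the term $1/\gamma$ for `GD-Polyak` is necessary. Part (d) shows that its threshold $c=1/2$ is exact.*
- *In the orthonormal example with even $d\ge4$, repeat half of the vectors $d$ times and the others once. By symmetry, the iterates stay in a plane and follow the dynamics of $\mathcal D(d,1)$ with $\sigma=\gamma$. The algorithms of [3, 5] then have gap $\Omega(\ln n/(\gamma T))$. Theorem 6, with $r=2$, gives $O(\ln n/T)$.*

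## 4. Conclusion

Line-search and Polyak step sizes do not need a cap to maximize the margin at rate $O(1/T)$. The cap $1/f$ can cost a factor $\ln n$ in burn-in and a factor $1/\gamma$ in rate. We have not determined whether the term $\min\{r,\ln T\}$ is necessary for the last iterate. We also do not know the optimal burn-in of uncapped line-search with $c<1/2$.

## Appendix A. Auxiliary Lemmas

Write $L=nf$ and $Q=nq$. For $j\in J_i$, let $\pi_j=e^{-\langle z_j,\theta\rangle-\ell_i}$. Then $-\nabla L=\sum_j\pi_jz_j$ and $Q=\sum_j\pi_j$.

**Lemma 9** *The following hold at every $\theta$.*

*(a) $\gamma Q\le\langle-\nabla L,u\rangle\le\|\nabla L\|\le Q$, and $\nabla^2L\preceq\sum_j\pi_jz_jz_j^\top\preceq QI$.*

*(b) $E/(1+E)\le1-e^{-L}\le Q\le L\le E\le e^L-1$. If $L\le1$, then $L\le2Q$ and $e^L-1\le2L$.*

*(c) $Q(\theta+w)\le e^{\|w\|}Q(\theta)$ for all $w$.*

*(d) The point $\gamma u$ lies in the convex hull of the $z_j$. The function $G$ is nonnegative, nonincreasing along $u$, and 1-Lipschitz in directions orthogonal to $u$.*

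**Proof** Part (a) follows from $\langle z_j,u\rangle\ge\gamma$, $\|z_j\|\le1$, and

$$\nabla^2\ell_i=\sum_{j\in J_i}\pi_jz_jz_j^\top-\nabla\ell_i\nabla\ell_i^\top.$$

Let $S_i=e^{\ell_i}-1$. For (b), use $e^L=\prod_i(1+S_i)\ge1+E$, the inequality $1-\prod_ie^{-\ell_i}\le\sum_i(1-e^{-\ell_i})$, and $1-e^{-\ell_i}\le\ell_i\le S_i$. On $[0,1]$ we have $1-e^{-L}\ge L/2$ and $e^L-1\le2L$.

For (c), note that $Q=\sum_iS_i/(1+S_i)$ and that each $S_i$ grows by a factor of at most $e^{\|w\|}$.

For (d), let $w$ be the minimum-norm point of the hull. Then $\langle z_j,w\rangle\ge\|w\|^2$ for all $j$, and $\min_j\langle z_j,\theta\rangle\le\langle w,\theta\rangle$ for all $\theta$. These facts give $w=\gamma u$ and $G\ge0$. The other claims follow from $\nabla G=\gamma u-\sum_jp_j(\theta)z_j$. ■

**Lemma 10** *Both rules satisfy (2), and every step of `GD-LS` satisfies the Armijo condition.*

**Proof** For `GD-Polyak`, use $f/\|\nabla f\|^2\ge1/q$.

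For `GD-LS`, convexity shows that the Armijo steps form the interval $[0,\bar\eta_t]$. Since $f>0$, they obey the upper bound in (2). Now let $\eta q_t\le1-c$. The step then has length at most one. By Lemma 9(a,c), its Taylor remainder is at most

$$\eta^2\|\nabla f_t\|^2q_t\int_0^1(1-x)e^x\,dx\le(1-c)\eta\|\nabla f_t\|^2.$$

Hence $\bar\eta_t\ge(1-c)/q_t$. ■

## Appendix B. Main Proofs

**Proof of Lemma 1** We drop the index $t$. Since $s\ge\bar s$,

$$\langle\nabla L,v-\bar v\rangle\ge\sum_j\pi_j\langle z_j,\bar\theta-\theta\rangle+\gamma(s-\bar s)Q.$$

Substituting $-\langle z_j,\theta\rangle=\ell_i+\ln\pi_j$ gives

$$\sum_j\pi_j\langle z_j,\bar\theta-\theta\rangle=\sum_i(1-e^{-\ell_i})\ell_i+\sum_j\pi_j\ln\frac{\pi_j}{e^{-\langle z_j,\bar\theta\rangle}}\ge L-Q+Q\ln\frac{Q}{E(\bar\theta)}.$$

Here we used $\ell e^{-\ell}\le1-e^{-\ell}$ and the log-sum inequality. Therefore

$$\langle\nabla L,v-\bar v\rangle\ge L-Q\big[1+G(\bar\theta)-\gamma s-\ln Q\big].\tag{4}$$

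Expand $\|v_{t+1}-\bar v\|^2$, apply (4), and use $\|v_{t+1}-v_t\|\le\eta_t\|\nabla f_t\|$. ■

**Proof of Lemma 2** Let $\hat G_t=\min\{G_t,\gamma s_t\}\ge0$. Lemma 9(b) gives $Q\ge\min\{E,1\}/2$, so

$$\gamma s_t+\ln Q_t\ge\hat G_t-\ln2.\tag{5}$$

The last term in Lemma 1 contributes at most zero when $L_t>1$. When $L_t\le1$, it contributes at most $(\kappa-2)\eta_tf_t\le2(\kappa-2)b_t$. Thus, whenever $\bar s\le s_t$,

$$\|v_{t+1}-\bar v\|^2\le\|v_t-\bar v\|^2+2b_t\big(\kappa+G(\bar\theta)-\hat G_t\big).\tag{6}$$

Summing with $\bar\theta=0$ and $G(0)=\ln N$ proves (3).

If $B_T\ge\|v_0\|^2$, then $\|v_T\|^2\le(2\Lambda+1)B_T$. Since $s_T\ge\gamma B_T$,

$$\gamma\|\theta_T\|-\min_j\langle z_j,\theta_T\rangle\le G_T+\gamma(\|\theta_T\|-s_T)\le G_T+\frac{\gamma\|v_T\|^2}{2s_T}\le G_T+2\Lambda.$$

Divide by $\|\theta_T\|\ge\gamma B_T$. ■

**Proof of Lemma 3**

*Step 1: the size of one step.* If $L_t\le1$, admissibility and Lemma 9 give

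$$b_t\le\frac{\kappa L_tQ_t}{\|\nabla L_t\|^2}\le\frac{2\kappa}{\gamma^2}.\tag{7}$$

Now let $L_t>1$. By (4) with $\bar\theta=0$ and (5), $L_t\le\|\nabla L_t\|\|v_t\|+\Lambda Q_t$. Using (3),

$$b_t\le\frac{2L_t}{\gamma\|\nabla L_t\|}\le\frac{2\|v_t\|}{\gamma}+\frac{2\Lambda}{\gamma^2}\le\frac{\|v_t\|^2}{2\Lambda}+\frac{4\Lambda}{\gamma^2}\le B_t+\frac{\|v_0\|^2}4+\frac{4\Lambda}{\gamma^2}.$$

By (7), the final bound holds for every $t$.

*Step 2: an iterate with small potential.* This step uses only $K\ge3\Lambda$ and the assumed lower bound on $B_T$. Let $t_0$ be the first index with $\gamma^2B_{t_0}\ge K$. Step 1 gives

$$B_{t_0}\le\frac{2K+4\Lambda}{\gamma^2}+\frac{\|v_0\|^2}4\le\frac{B_T}2.$$

For $t_0\le t\le T$, define

$$\mu_t=\min\{K,G_t,G_{t+1},\dots,G_T\},\qquad R_t=B_T-B_t.$$

The sequence $\mu_t$ is nondecreasing. For $t\le l\le T$ we have $\gamma s_l\ge K$, and hence $\hat G_l\ge\mu_t$. Since $R_{t_0}\ge B_T/2$, inequality (3) yields

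$$\mu_{t_0}\le2\Lambda+1<3\Lambda.\tag{8}$$

Call $\tau\in[t_0,T]$ a *record* if $G_\tau=\mu_\tau<K$. At a record, $L_\tau\le E_\tau=e^{G_\tau-\gamma s_\tau}<1$, so (7) applies. By (8), some record has $G_\tau<3\Lambda$.

*Step 3: part (a).* For the first claim, apply Step 2 with $K$ replaced by $\gamma^2B_T/24$. The resulting record has $B_\tau\ge B_T/24\ge\|v_0\|^2$. Lemma 2 gives $\Delta_\tau\le120\Lambda/(\gamma B_T)$.

For the second claim, suppose $L_t\le1$. Then $1/q_t\le2/f_t$, so $\eta_tf_t\le2$. Also $\nabla^2\ln L\preceq\nabla^2L/L\preceq I$ everywhere. The move from $v_t$ to $v_{t+1}$ is a gradient step of size $\eta_tf_t$ on the function $v\mapsto\ln L(s_tu+v)$, $v\perp u$. It therefore does not increase $L$.

Along $u$, the function $\ln(e^L-1)$ has derivative at most $-\gamma Q/(1-e^{-L})\le-\gamma$. Thus both $L_t$ and $\gamma s_t+\ln(e^{L_t}-1)$ are nonincreasing once $L_t\le1$. Starting from a record with $G_\tau<3\Lambda$,

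$$G_T\le\gamma s_T+\ln(e^{L_T}-1)\le\gamma s_\tau+\ln(e^{L_\tau}-1)\le G_\tau+\ln2.$$

*Step 4: increments of $\mu$.* Set $W=2\kappa/\gamma^2$ in case (b), and $W=a$ in case (c). Then $R_{t_0}\ge W$. Let $t_1$ be the last index with $R_{t_1}\ge W$.

For a record $\tau$ and $\tau\le t\le t'\le T$, summing (6) with $\bar\theta=\theta_\tau$ gives

$$\|v_{t'}-v_\tau\|^2\le\|v_t-v_\tau\|^2+2(R_t-R_{t'})(\kappa+\mu_\tau-\mu_t).\tag{9}$$

We claim that $\mu_{t+1}-\mu_t\le2\kappa$ for $t_0\le t<t_1$. The increment is zero unless $t$ is a record, so assume it is. In case (b), applying (9) on $[t,t+1]$ and on $[t+1,T]$ gives

$$0\le\kappa b_t+R_{t+1}(\kappa+\mu_t-\mu_{t+1}).$$

The claim follows from $b_t\le W\le R_{t+1}$. In case (c), Lemma 9(d) gives $\mu_{t+1}-\mu_t\le G_{t+1}-G_t\le1$.

*Step 5: counting records.* Let $\tau_1$ be the first record in $[t_0,t_1)$. Let $\tau_{j+1}$ be the first record in that range with $\mu_{\tau_{j+1}}>\mu_{\tau_j}+2\kappa$. Suppose this process selects $m\ge0$ records.

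By Step 4, $\mu$ rises by at most $4\kappa$ between consecutive selected records. The same bound holds between $\tau_m$ and $t_1$. Hence $\mu_{t_1}\le\mu_{t_0}+4\kappa m$.

Put $w_j=v_{\tau_j}-v_T$. For $i<j$, apply (9) with $(\tau,t,t')$ equal to $(\tau_j,\tau_j,T)$, $(\tau_i,\tau_i,\tau_j)$ and $(\tau_i,\tau_j,T)$. This gives, respectively,

$$\|w_j\|^2\le2\kappa R_{\tau_j},\qquad\|w_i-w_j\|^2\le2\kappa(R_{\tau_i}-R_{\tau_j}),\qquad\|w_i\|^2<\|w_i-w_j\|^2-2\kappa R_{\tau_j}.$$

The last two inequalities imply $R_{\tau_j}<R_{\tau_i}/2$. All these weights lie in $[W,B_T]$, so $m\le\log_2(2B_T/W)$.

The first and third inequalities imply $\langle w_i,w_j\rangle<0$. The $w_j$ lie in a space of dimension $r-1$. If $m>r$, they would be affinely dependent. A positive combination of some of them would then equal a positive combination of others, and this vector would have negative squared norm. Thus $m\le r$.

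In both cases $m\le M$, and (8) gives $\mu_{t_1}<K$. So there is a record $\tau\in[t_1,T]$.

*Step 6: the final steps.* In case (c), $t_1=T-1$, and hence $G_T\le G_\tau+1\le K+1$.

In case (b), $R_\tau\le2W$. Indeed, $R_{t_1+1}<W$, and $b_\tau\le W$ if $\tau=t_1$. By (9), $\|v_T-v_\tau\|^2\le4\kappa W=8\kappa^2/\gamma^2$. Lemma 9(d) gives $G_T\le K+3\kappa/\gamma$.

If the Armijo condition holds, then $L_t<1$ for all $t\ge\tau$. For these $t$,

$$\gamma(s_{t+1}-s_t)+\ln\frac{L_{t+1}}{L_t}\le\gamma\eta_t\|\nabla f_t\|-\frac{c\eta_t\|\nabla f_t\|^2}{f_t}\le\frac{\gamma^2\eta_tf_t}{4c}\le\frac{\gamma^2b_t}{2c}.$$

Sum from $\tau$ to $T-1$, and use $E_T\le2L_T$ and $L_\tau\le E_\tau$. We obtain $G_T\le G_\tau+\ln2+2\kappa/c$. ■

**Proof of Theorem 4** We apply the lemmas with $\kappa=2$ in cases (i) and (ii), and with $\kappa=1/c$ in case (iii).

For $\epsilon\in(0,1]$ we have $\ln(1+x)\le\epsilon x+\ln(1/\epsilon)$. Hence there is a constant $C_1$ such that, for an admissible run with $s_0\ge0$, the condition

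$$B_T\ge\max\{24\|v_0\|^2,\ C_1\Phi(0)/\gamma^2\}$$

implies the hypothesis of Lemma 3(a) or (b), as well as $G_T\le C\Phi(B_T)\le\gamma^2B_T/2$. Lemmas 2 and 3 then give

$$E_T\le e^{-\gamma^2B_T/2},\qquad\Delta_T\le\frac{C\Phi(B_T)}{\gamma B_T},\qquad\min_{1\le t\le T}\Delta_t\le\frac{C\ln(eN)}{\gamma B_T}.\tag{10}$$

The function $\Phi$ is nondecreasing, and $\Phi(x)/x$ is nonincreasing. It therefore suffices to show $B_T\ge T/C$.

In cases (i) and (ii) the steps are 2-admissible. For $c\ge1/2$ this follows from (2). For small caps it follows from $\|\nabla f\|\le q\le f$.

*Case (ii).* By (2), $b_t\ge a$ for all $t$.

*Case (i).* By (2), $\eta_tf_t\ge a$. Call step $t$ *slow* if $b_t<a/2$. A slow step has $L_t>2Q_t$, and thus $E_t\ge L_t>1$. By (10), it has $B_t<C_1\Phi(0)/\gamma^2$.

A slow step also has $\eta_t\|\nabla f_t\|^2\le b_tq_t\le f_t$. So the last term in Lemma 1 contributes at most $-a$. Keeping these contributions in the proof of (3), we find for every slow $t$ that

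$$a\cdot\#\{\text{slow steps up to }t\}\le2\Lambda B_{t+1}\le2\Lambda\big(C_1\Phi(0)/\gamma^2+1\big).$$

There are therefore at most $C\Phi(0)\ln(eN)/\gamma^2$ slow steps. Hence $B_T\ge aT/4$ for $T\ge T_0$.

*Case (iii).* The loss decreases, and $L_0\le N$. While $L_t>1$, Lemma 9 gives $\|\nabla L_t\|\ge\gamma/2$. The Armijo condition and (2) then give

$$L_t-L_{t+1}\ge\frac{c\gamma}2\|\theta_{t+1}-\theta_t\|,\qquad\|\theta_{t+1}-\theta_t\|\ge\frac{a\|\nabla L_t\|}{L_t}\ge\frac{a\gamma}{2N}.$$

So the first iterate with $L\le1$ has norm at most $2N/(c\gamma)$ and index at most $4N^2/(ac\gamma^2)$. Its component along $u$ is nonnegative. From there on, the steps are $(1/c)$-admissible and $b_t\ge a/2$. Apply (10) to the run started at that iterate. ■

## Appendix C. Unit-Length Trial Steps

Let $H$ denote entropy, and let $\delta(\theta)=\mathrm{KL}(p^*\Vert p(\theta))$. Since $\sum_jp_j^*z_j=\gamma u$, we have $\delta=G-H(p^*)$. The variational formula for log-sum-exp gives

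$$G(\theta)=\max_p\Big[H(p)+\Big\langle\gamma u-\sum_jp_jz_j,\theta\Big\rangle\Big],$$

where $p$ ranges over the probability simplex. By Sion's minimax theorem, $\inf G=H(p^*)$. Thus $\inf\delta=0$, and $D$ is finite.

**Lemma 11** *If $E(\theta)\le\gamma$, then*

$$\frac{\|\nabla f(\theta)\|}{q(\theta)}\le3\gamma+2\lambda+\frac32\delta(\theta),\qquad\sup_{\|w\|\le1}\|\nabla^2f(\theta+w)\|\le4e\,q(\theta)\big(\lambda+\delta(\theta)\big).$$

**Proof** Write $\sqrt{p_j(\theta)}=\sqrt{p_j^*}+h_j$. The Hellinger–KL inequality gives $\sum_jh_j^2\le\delta$. Expanding the square and applying Cauchy–Schwarz,

$$\Big\|\sum_jp_jz_j\Big\|\le\gamma+2\sqrt{\lambda\delta}+\delta\le\gamma+2\lambda+\frac32\delta.$$

From $p_j\le2p_j^*+2h_j^2$ we also get $\|\sum_jp_jz_jz_j^\top\|\le2(\lambda+\delta)$.

We have $\pi_j\le Ep_j$ and, by Lemma 9(b), $E-Q\le EQ\le\gamma Q$. Therefore

$$\|\nabla L\|\le E\Big\|\sum_jp_jz_j\Big\|+E-Q\le Q\Big\|\sum_jp_jz_j\Big\|+2\gamma Q,$$

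which proves the first claim. For the second, use Lemma 9(a) and $\pi_j(\theta+w)\le eE(\theta)p_j(\theta)\le2eQ(\theta)p_j(\theta)$. ■

**Proof of Theorem 6** All steps have length at most one. Hence $\eta_t\|\nabla f_t\|^2\le\|\nabla f_t\|\le f_t$, and the steps are 2-admissible. By (2) and Lemma 9(a), $a\le b_t\le1/\gamma$.

Lemma 3(c) therefore applies whenever $B_t\ge C_2\ln(eN/\gamma)/\gamma^2$, for a large enough constant $C_2\ge2$. It gives $G_t\le\gamma^2B_t/2$, and so $E_t\le\gamma$.

Let $t_*$ be the first index with

$$B_{t_*}\ge B_*:=C_2\ln(eN/\gamma)/\gamma^2+D/\gamma.$$

Then $B_{t_*}\le2B_*$. Choose $\bar\theta$ with $\|\bar\theta\|=D$ and $\delta(\bar\theta)\le\gamma$. By $b_t\ge a$ and (3),

$$t_*+\|v_{t_*}-\bar v\|^2\le\frac{2B_*}a+8\Lambda B_*+2D^2\le C\Big(D+\frac{\ln(eN/\gamma)}\gamma\Big)^2.\tag{11}$$

Fix $t\ge t_*$. Then $s_t\ge D\ge\bar s$, and $\gamma s_t+\ln Q_t\ge G_t-\ln(1+E_t)\ge G_t-\gamma$. Apply Lemma 1, using $b_t\le\eta_tf_t$. Since the step has length at most one, Lemma 11 gives

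$$\begin{aligned}\|v_{t+1}-\bar v\|^2-\|v_t-\bar v\|^2&\le2b_t(2\gamma-\delta_t)+\|\theta_{t+1}-\theta_t\|\\&\le b_t\big(7\gamma+2\lambda-\delta_t/2\big).\end{aligned}$$

Summing,

$$\sum_{t=t_*}^{T-1}b_t\delta_t\le2\|v_{t_*}-\bar v\|^2+14(\gamma+\lambda)B_T.\tag{12}$$

We next show that

$$b_t(\gamma+\lambda+\delta_t)\ge a/6\qquad\text{for all }t\ge t_*.\tag{13}$$

By the gradient bound in Lemma 11, this holds for any step of length at least $a$. That covers every step of `GD-Polyak`. For `GD-LS`, the Hessian bound gives

$$\bar\eta_t\ge\min\Big\{\frac1{\|\nabla f_t\|},\ \frac{1-c}{2e\,q_t(\lambda+\delta_t)}\Big\}.$$

So either the step has length at least $\beta\ge a$, or $b_t(\lambda+\delta_t)\ge a/(2e)$. This proves (13).

Sum (13) and apply (11) and (12). For $T$ in the stated range, we obtain $B_T\ge T/(C(\gamma+\lambda))$. Also $B_T\le T/\gamma\le T^2$. Lemma 2 and Lemma 3(a,c) now give both bounds. ■

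## Appendix D. Lower Bounds

On $\mathcal D(m_+,m_-)$, write $\theta_t=(\xi_t/\gamma,\zeta_t/\sigma)$. The two unnormalized margins are $\xi_t\pm\zeta_t$. Define

$$P_t^\pm=\frac{m_\pm}{1+e^{\xi_t\pm\zeta_t}},\qquad\rho_t=\frac{P_t^+-P_t^-}{P_t^++P_t^-}=\tanh\Big(\frac12\ln\frac{P_t^+}{P_t^-}\Big).$$

Then $Q_t=P_t^++P_t^-$, and

$$\xi_{t+1}=\xi_t+\gamma^2b_t,\qquad\zeta_{t+1}=\zeta_t+\sigma^2b_t\rho_t,\qquad\Delta_T\ge\frac{|\zeta_T|}{\|\theta_T\|}\ge\frac{|\zeta_T|}{\gamma B_T+|\zeta_T|/\sigma}.\tag{14}$$

**Proof of Theorem 7(a)** Since $f_t\to0$, both margins tend to infinity, and so does $B_t$. With $\zeta^*=\frac12\ln m$, it follows that $\rho_t=\tanh(\zeta^*+\epsilon_t-\zeta_t)$ for some $\epsilon_t\to0$.

Fix $\epsilon>0$. For large $t$ we have $|\epsilon_t|\le\epsilon$ and $\sigma^2b_t\le1$, so $\zeta_{t+1}$ lies between $\zeta_t$ and $\zeta^*+\epsilon_t$. While $\zeta_t<\zeta^*-2\epsilon$, it increases by at least $\sigma^2b_t\tanh\epsilon$. Thus it eventually reaches that level and never falls below it again.

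Hence $\liminf_t\zeta_t\ge\zeta^*$. Since $\limsup_TB_T/T\le\bar b$, the claim follows from (14). ■

**Proof of Theorem 7(b)** We have $b_t\le2Q_t/L_t\le2$. We first show by induction that

$$\xi_t+\zeta_t\ge\min\{4\xi_t,\omega\}.$$

This holds at $t=0$. If $\xi_t+\zeta_t\le\omega+1$, then $P_t^+\ge3\ge3P_t^-$, so $\rho_t\ge1/2$. The sum $\xi_t+\zeta_t$ then increases by at least $(\gamma^2+1/8)b_t\ge4\gamma^2b_t$. Otherwise, the sum decreases by at most $b_t/4\le1/2$ and stays above $\omega$.

Consequently $\zeta_t-\xi_t\ge\min\{2\xi_t,\omega-2\xi_t\}$. The single example is therefore misclassified whenever $0<\xi_t\le3\omega/8$.

Suppose $\xi_t\in[\omega/4,3\omega/8]$. Then $P_t^+\le me^{-\omega}\le9$, so $Q_t\le10$. Also $L_t\ge\zeta_t-\xi_t\ge\omega/4$. Hence $\xi_{t+1}-\xi_t\le80\gamma^2/\omega$.

The first iterate with $\xi_t\ge\omega/4$ has $\xi_t\le\omega/4+2\gamma^2\le5\omega/16$. Exceeding $3\omega/8$ then takes more than $\omega^2/(1280\gamma^2)$ further steps. ■

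**Remark 12** *Part (b) also covers the schedule $\eta_t=1/(1-e^{-f_t})$, and its conclusion passes to averages of the iterates. It therefore conflicts with the logistic case of [18, Theorem 2.1], as stated for the averaged loss. That proof uses convexity of $\ln(e^f-1)$, which holds for the summed loss but fails for the average. Indeed, if one margin is $-x$ with $1\ll x\ll n$ and the other losses are negligible, this function behaves like $\ln(x/n)$.*

For the remaining parts, let $n=2m+1$. Uncapped `GD-Polyak` on $\mathcal D(m+1,m)$ satisfies

$$b_t=\frac{4L_t/Q_t}{c(4\gamma^2+\rho_t^2)},\qquad\zeta_{t+1}-\zeta_t=\frac{\rho_tL_t/Q_t}{c(4\gamma^2+\rho_t^2)},\qquad\zeta_1=\frac{2\ln2}{c(4n\gamma^2+1/n)}.\tag{15}$$

**Proof of Theorem 7(c)** For $\xi\ge0$, the function $\zeta\mapsto\frac12\ln\frac{1+e^{\xi+\zeta}}{1+e^{\xi-\zeta}}$ is odd and has derivative in $[1/2,1]$. So if $|\zeta_t|\ge2/m$, then $\rho_t$ has the sign of $-\zeta_t$, and

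$$\tanh(|\zeta_t|/4)\le|\rho_t|\le2|\zeta_t|.$$

Moreover $1\le L_t/Q_t\le|\zeta_t|+2$, because $\ell/(1-e^{-\ell})\le1+\ell$.

Since $c>1$, we can choose $Y_2\ge1$ with $Y_2+2\le cY_2\tanh(Y_2/4)$. Put $Y_1=1/(8cY_2)$. For large $n$, (15) provides a closed interval $I_1$ of values $\gamma=\Theta(n^{-1/2})$ that $\gamma\mapsto\zeta_1$ maps onto $[Y_1,Y_2]$. We may assume that $Y_1\ge2/m$ and that $2\gamma\le\tanh(Y_1/4)$ on $I_1$.

By (15), a step from $|\zeta_t|=Y_2$ does not cross zero. A step from $|\zeta_t|=Y_1$ changes $\zeta$ by at least $1/(4cY_1)=2Y_2$. It therefore lands on the opposite side, at distance at least $Y_2$ from zero.

Each $\zeta_t$ is continuous in $\gamma$. So if $\zeta_t$ maps a closed interval $I_t\subseteq I_1$ onto $\pm[Y_1,Y_2]$, then $\zeta_{t+1}(I_t)$ contains $\mp[0,Y_2]$. Some closed subinterval $I_{t+1}\subseteq I_t$ is then mapped onto $\mp[Y_1,Y_2]$.

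Construct $I_1\supseteq\dots\supseteq I_{T-2}$, and choose $\gamma\in I_{T-2}$ with $|\zeta_{T-1}|=n^{-1/2}$. Then $|\rho_{T-1}|=\Theta(\gamma)$, and (15) gives $|\zeta_T|=\Theta(1/\gamma)$.

Furthermore, $b_t=O(1)$ for $1\le t\le T-2$, while $b_0$ and $b_{T-1}$ are $O(\gamma^{-2})$. Since $T\ge n=\Theta(\gamma^{-2})$, we have $B_T=O(T)$. By (14), $\Delta_T=\Omega(1/(\gamma^2T))$. ■

**Proof of Theorem 7(d)** Choose $\epsilon\in(0,1/2)$ with $(1-\epsilon)^2/c\ge2+\epsilon$. Consider the region $0\le\xi\le\epsilon|\zeta|$. As $|\zeta|\to\infty$ in this region,

$$\rho\to-\operatorname{sign}\zeta,\qquad\frac{L/Q}{|\zeta|-\xi}\to1,$$

uniformly in $\xi$ and $m$. By (15), there are $Y$ and $\gamma_0$, depending only on $c$, with the following property. If $\gamma\le\gamma_0$ and $\theta_t$ lies in the region with $|\zeta_t|\ge Y$, then

$$|\zeta_{t+1}-\zeta_t|\ge(2+\epsilon)|\zeta_t|,\qquad\gamma^2b_t\le\frac{5\gamma^2|\zeta_t|}c\le\epsilon^2|\zeta_t|.$$

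Hence $|\zeta_{t+1}|\ge(1+\epsilon)|\zeta_t|$ and $\xi_{t+1}\le\epsilon|\zeta_{t+1}|$. The same conditions therefore hold at the next iterate.

As $\gamma\to0$ with $n$ fixed, $(\xi_1,\zeta_1)\to(0,2n\ln2/c)$. Choose $n$ large and then $\gamma$ small, so that the conditions hold at $t=1$. For every $t\ge1$, the smallest unnormalized margin is then at most $-(1-\epsilon)|\zeta_t|$. This is negative and tends to $-\infty$. ■
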